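# The set covering polyhedron of clique sums of circular matrices: Clusters of circulant minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Nasini, Tolomei and Torres described the set covering polyhedron of circulant matrices, and later of circular matrices, by inequalities related to circulant minors. We give a complete linear description, in the original variables, for all clique sums of circular matrices. The new inequalities combine several row families and can be separated by shortest path computations. If no row of a summand lies in the interior of another and the sum has no dominating rows, then, besides boolean and rank constraints, only families related to circulant minors $C_s^p$ with $\gcd(s,p)=1$ are needed. As a consequence, we describe the dominating set polytope of every graph whose blocks are circular interval graphs, and in particular of every cactus.

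**Keywords:** set covering polyhedron · circulant minor · clique sum · dominating set polytope

## 1 Introduction

Given a $0,1$ matrix $M$ with column set $V$ and a cost vector $c$, the *set covering problem* is

$$\min\{c^Tx : Mx\ge \mathbf 1,\ x\in\mathbb Z_+^V\}.$$

The convex hull $Q^*(M)$ of its feasible solutions is the *set covering polyhedron*. Even when the problem is polynomially solvable, an explicit linear description of $Q^*(M)$ is seldom available.

Circular matrices are an exception. Bianchi, Nasini, Tolomei and Torres [5] proved that, for a circulant matrix, it suffices to add to the linear relaxation the rank constraint and the row family inequalities [2] related to circulant minors. In [6] they extended this theorem to all circular matrices, which yields the dominating set polytope of circular interval graphs. Both works build on the packing results of [9, 12].

A second line of research concerns domination in graphs with cut nodes. Bouchakour and Mahjoub [8] gave a composition technique for one-node cutsets. Bouchakour, Contenza, Lee and Mahjoub [7] described the dominating set polytope of cycles and constructed facets for cacti. Baïou and Barahona [3] found an extended formulation for cacti. Recently, Aprile and Ferrarini [1] obtained a description in the node variables for the incidence graphs of triangular cacti. We know of no earlier description in the node variables for all cacti.

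In this paper we extend the theorem of [5, 6] from one circular matrix to any *clique sum* of circular matrices. In such a sum, circular pieces are glued in a tree-like way along a row, a column, or a row and a column that meet in a 1. We prove that $Q^*(M)$ is described by boolean constraints and *cluster inequalities*, each of which combines row families from several pieces. For proper pieces, and after dominating rows are removed, rank constraints and families related to circulant minors suffice (Theorem 5). An example shows that properness is needed for this last conclusion.

The key step is to describe the polyhedron of a circular matrix in which each row has its own penalty variable. Every penalty variable turns out to have coefficient 0 or 1, so the inequalities of two pieces combine by addition. For one piece we adapt the method of [6, 9, 12], which goes back to Bartholdi, Orlin and Ratliff [4]. The splitting of a point between two slices, the cancellation of reverse arcs and the rerouting of circuits come from those works. Our gluing step is in the spirit of [8].

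Section 2 fixes notation. Section 3 treats one circular matrix with penalty variables. Section 4 contains the main theorem and a facet result, and Section 5 deals with domination and separation. The longer proofs are in the Appendix.

## 2 Preliminaries

Let $M$ have row set $U$ and column set $V$, and let $R_i\subseteq V$ be the support of row $i$. We write $x(J)=\sum_{j\in J}x_j$ and $t^+=\max\{t,0\}$. Row $i$ is *dominating* if $R_{i'}\subseteq R_i$ for some $i'\ne i$. The *boolean constraints* are $Mx\ge\mathbf 1$, $x\ge0$. The *rank constraint* is $x(V)\ge\tau(M)$, where $\tau(M)$ is the minimum size of a cover. A *root* of a valid inequality is a feasible integer point that satisfies it with equality.

To *contract* a column is to remove it. To *delete* a column is to remove it together with all rows that contain it. A *minor* is obtained by contractions and deletions, after which dominating rows are discarded one at a time.

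A matrix with columns $\mathbb Z_n$ is *circular* if every $R_i$ is an interval $(a_i,b_i]=\{a_i+1,\dots,b_i\}$ taken modulo $n$, with $2\le b_i-a_i\le n$. We allow dominating rows, and also *full* rows, those with $b_i-a_i=n$. The *lifts* of row $i$ are the intervals $(a_i+hn,b_i+hn]$, $h\in\mathbb Z$.

A circular matrix is *proper* if no two lifts $(a,b]$ and $(a',b']$ of non-full rows satisfy $a<a'$ and $b'<b$. Circular matrices without dominating rows are proper. Among them is the *circulant* $C_n^k$, $2\le k<n$, whose rows are all the intervals of size $k$. Sassano [11] showed that the rank constraint $x(V)\ge\lceil n/k\rceil$ defines a facet of $Q^*(C_n^k)$ when $k\nmid n$.

Let $F$ be a set of $s$ rows and $p$ a positive integer with $p\nmid s$. Suppose that no column lies in more than $p+1$ rows of $F$. Let $W$ be the set of columns in exactly $p+1$ of them, and put $r=s-p\lfloor s/p\rfloor$. The *row family inequality* of $(F,p)$ is

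$$r\,x(V)+x(W)\ge r\lceil s/p\rceil. \tag{1}$$

The following result is from [5] for circulant matrices and from [6] in general. Our proofs do not use it.

**Theorem 1 ([5, 6]).** *If $A$ is circular without dominating rows, then $Q^*(A)$ is described by the boolean constraints, the rank constraint, and inequalities (1) in which $F$ is the row set of a contraction minor isomorphic to $C_s^p$, with $\gcd(s,p)=1$.*

**Definition 1.** A matrix $M$ is a *clique sum* of its submatrices $A_t=M[U_t,V_t]$, called *pieces* and indexed by the nodes of a tree $T$, if:

1. every row, every column and every entry equal to 1 belongs to some piece;
2. the pieces containing any given row, or any given column, form a subtree of $T$;
3. adjacent pieces share at most one row and at most one column, and if they share both, the corresponding entry is 1.

This is the usual clique sum, applied to the bipartite row–column graph. Each circular piece has its own cyclic order. A row is *private* if it belongs to only one piece. Removing rows preserves Definition 1 and properness, so dominating rows of $M$ can always be discarded.

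We use the auxiliary polyhedron

$$S(M)=Q^*([M\,|\,I])=\operatorname{conv}\{(x,z)\in\mathbb Z_+^V\times\mathbb Z_+^U : x(R_i)+z_i\ge1,\ i\in U\}.$$

The $z_i$ are the *penalty variables*, and $Q^*(M)$ is the face $z=0$ of $S(M)$.

## 3 Row family inequalities with penalty variables

Throughout this section, $A$ is circular with columns $V=\mathbb Z_n$.

A pair $\Phi=(F,p)$ with $s=|F|$ is an *admissible family* if $2\le p<s$, $p\nmid s$, and every column lies in $p-1$, $p$ or $p+1$ rows of $F$. Let $W$ and $r$ be as in (1), let $Z$ be the set of columns in exactly $p-1$ rows of $F$, and put $\beta=\lfloor s/p\rfloor$. The inequality

$$r\,x(V)+x(W)+z(F)\ge r(\beta+1) \tag{2}$$

is valid for $S(A)$. This is clear at integer points with $x(V)\ge\beta+1$. If $x(V)\le\beta$, adding the constraints of $F$ gives

$$x(W)+z(F)\ge s-p\,x(V)=r+p(\beta-x(V))\ge r(\beta+1-x(V)).$$

Since $\sum_{i\in F}x(R_i)=p\,x(V)+x(W)-x(Z)$, inequality (2) can be rewritten as

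$$z(F)+\sum_{i\in F}\bigl(x(R_i)-1\bigr)\ \ge\ g_\Phi(x):=(p-r)\bigl(x(V)-\beta\bigr)-x(Z). \tag{3}$$

As in [5], let $D(A)$ be the digraph on $\mathbb Z_n$ with the following arcs:

- for each row $i$, a *row arc* $(a_i,b_i)$ of length $b_i-a_i$;
- for each column $j$, two *short arcs* $(j-1,j)$ and $(j,j-1)$, of lengths $1$ and $-1$.

A *circuit* is a simple directed cycle. For a circuit $\Gamma$ of total length $pn$, let $F$ be its set of rows, $s=|F|$, $W=\{j:(j,j-1)\in\Gamma\}$ and $Z=\{j:(j-1,j)\in\Gamma\}$. Counted with signs, $\Gamma$ passes $p$ times over each column. Hence column $j$ lies in exactly $p+[j\in W]-[j\in Z]$ rows of $F$.

Suppose $p\ge2$. Then $W\cap Z=\emptyset$ and $F\neq\emptyset$, and no row of $F$ is full, because full rows are loops. A column missed by one row of $F$ lies in at least $p-1$ others, so $s\ge p$. Thus $(F,p)$ is admissible whenever $p\ge2$ and $p\nmid s$. We then call $\Gamma$ an *admissible circuit* and identify it with its family.

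Fix a point $(x,z)$ satisfying the boolean constraints of $S(A)$, and put

$$\gamma=\lfloor x(V)\rfloor,\qquad \mu=\gamma+1-x(V)\in(0,1].$$

Assign *cost* $z_i-\mu$ to row arc $i$, cost $0$ to $(j-1,j)$, and cost $x_j$ to $(j,j-1)$. The *weight* of an arc of length $l$ is its cost plus $\mu\gamma l/n$. A circuit therefore has weight

$$w(\Gamma)=x(W)+z(F)-\mu(s-\gamma p).$$

**Lemma 1.** *Let $(x,z)$ satisfy the boolean constraints of $S(A)$.*

1. *A circuit of negative weight is admissible, and its weight equals the slack of its inequality (2).*
2. *If no circuit has negative weight, then $(x,z)\in S(A)$.*

Together with the validity of (2), this gives:

**Theorem 2.** *For every circular matrix $A$, the polyhedron $S(A)$ is described by its boolean constraints and the inequalities (2) of the admissible circuits of $D(A)$.*

Removing the row arcs from an admissible circuit $\Gamma$ leaves $s$ node-disjoint paths of short arcs, its *segments*. Each segment is either increasing or decreasing; single nodes count as increasing. Lift the segments to disjoint intervals $B_h\subset\mathbb Z$, $h\in\mathbb Z$, numbered from left to right, so that $B_{h+s}=B_h+n$.

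Let $e_h=\min B_h$, and let $(u_h,v_h)$ be the lifted row arc leaving $B_h$. Let $L(\Gamma)$ be the set of the $s$ columns $e_h \bmod n$.

**Lemma 2.** *If $A$ is proper and $\Gamma$ is admissible, then $v_h\in B_{h+p}$ for all $h$, the submatrix $A[F,L(\Gamma)]$ is isomorphic to $C_s^p$, and $\gcd(s,p)=1$.*

*Proof.* Define a bijection $f$ of $\mathbb Z$ by $v_h\in B_{f(h)}$. If $h<h'$, then $u_h<u_{h'}$, and properness gives $v_h\le v_{h'}$. So $f$ is increasing, and $f(h)=h+q$ for some $q$. Since $\Gamma$ is a single circuit, $\gcd(s,q)=1$. One tour of $\Gamma$ leads from $B_0$ to $B_{sq}=B_0+qn$, so $q=p$. Finally, $e_g\in(u_h,v_h]$ exactly when $h<g\le h+p$. $\square$

This submatrix need not be a minor, since other rows may contain fewer than $p$ of its columns. The next result deals with such rows when their penalty variables vanish.

**Theorem 3.** *Let $A$ be proper and let $H$ be a set of rows. Suppose that $(x,z)\notin S(A)$ satisfies the boolean constraints and that $z_i=0$ for $i\in H$. Then $(x,z)$ violates (2) for an admissible circuit $\Gamma$ such that*

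*(a) $F\subseteq H$ and $W=\emptyset$, or*

*(b) every row of $H$ contains $p$ cyclically consecutive elements of $L(\Gamma)$.*

## 4 Cluster inequalities and circulant minors

Let $M$ be a clique sum of circular matrices. For an admissible family $\Phi$ of a piece $A_t$, the function $g_\Phi$ of (3) is computed in that piece, with $V_t$ in place of $V$.

**Definition 2.** A *cluster* is a nonempty set $\mathcal G$ of admissible families, taken from distinct pieces, which is connected when families with a common row are declared adjacent. Let $F(\mathcal G)$ be the union of their row sets. The *cluster inequality* is

$$\sum_{i\in F(\mathcal G)}\bigl(x(R_i)-1\bigr)\ \ge\ \sum_{\Phi\in\mathcal G}g_\Phi(x). \tag{4}$$

Here $R_i$ is the support of row $i$ in the whole of $M$. A row used by several families is counted only once on the left. For a single piece, (4) is the row family inequality (1).

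The corresponding inequality for $S(M)$ is $\sigma_{\mathcal G}(x,z)\ge0$, where

$$\sigma_{\mathcal G}(x,z)=z(F(\mathcal G))+\sum_{i\in F(\mathcal G)}\bigl(x(R_i)-1\bigr)-\sum_{\Phi\in\mathcal G}g_\Phi(x).$$

**Theorem 4.** *Let $M$ be a clique sum of circular matrices $A_t$.*

1. *For every cluster $\mathcal G$, the inequality $\sigma_{\mathcal G}\ge0$ is valid for $S(M)$. The coefficient of $x_j$ is at least 1 if $j$ lies in a row of $F(\mathcal G)$, and is 0 otherwise.*
2. *Let $H$ be a set of private rows, and consider only points with $z_i=0$ for $i\in H$. Suppose that, among these points, each $S(A_t)$ is described by its boolean constraints and the inequalities (2) of a collection $\mathcal K_t$ of admissible families. Then, among these points, $S(M)$ is described by its boolean constraints and the inequalities $\sigma_{\mathcal G}\ge0$ with $\mathcal G\subseteq\bigcup_t\mathcal K_t$.*

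Call an admissible circuit $\Gamma$ of a proper piece *minor related* if the circulant submatrix $M[F,L(\Gamma)]$ is a minor of the whole matrix $M$.

**Lemma 3.** *Let $M$ be a clique sum of proper circular matrices, without dominating rows. If an admissible circuit $\Gamma$ of $A_t$ satisfies Theorem 3(b), with $H$ the set of private rows of $A_t$, then $\Gamma$ is minor related.*

*Proof.* Put $K=V_t\cup\bigcup_{i\in F}R_i$ and delete all columns outside $K$. We claim that every surviving row $i'\notin H$ belongs to $F$.

Such a row belongs to a piece in some component $T'$ of $T-t$. The pieces of $T'$ together share at most one column and at most one row with $A_t$. Since $i'$ has at least two ones in each of its pieces, it contains a column $j\notin V_t$ of a piece of $T'$.

As $j\in K$, some $i\in F$ contains $j$. All pieces containing $j$ lie in $T'$, so $i$ is the row that $T'$ shares with $A_t$. If $i'\in U_t$, it follows that $i'=i\in F$.

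Otherwise, all pieces containing $i'$ lie in $T'$, and the same argument shows $R_{i'}\setminus V_t\subseteq R_i$. A column of $R_{i'}\cap V_t$ is the shared column, which lies in $R_i$ by Definition 1. So $i$ is dominating, a contradiction. This proves the claim.

Now contract $K\setminus L(\Gamma)$. By (b) and Lemma 2, each row of $H$ then contains a row of $F$. The resulting minor is $M[F,L(\Gamma)]$. $\square$

We can now state the main result.

**Theorem 5.** *Let $M$ be a clique sum of circular matrices $A_t$. Then $Q^*(M)$ is described by the boolean constraints and the inequalities (4) of clusters of admissible circuits.*

*If, moreover, all pieces are proper and $M$ has no dominating rows, the following suffice:*

- *the boolean constraints;*
- *for each piece, the rank constraint $x(V_t)\ge\tau_t$, where $\tau_t$ is the minimum size of a cover of its private rows;*
- *the inequalities (4) of clusters in which every member is related to a circulant minor $C_s^p$ of $M$ with $\gcd(s,p)=1$.*

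*Proof.* For the first statement, apply Theorems 2 and 4 with $H=\emptyset$, and set $z=0$.

For the second, let $H$ consist of all private rows. Let $\mathcal K_t$ consist of the admissible circuits of $A_t$ satisfying (a) or (b) for $H\cap U_t$. By Theorem 3, the hypothesis of Theorem 4 holds. Circuits of type (b) have the stated form by Lemmas 2 and 3.

A circuit of type (a) has only private rows, so it is alone in its cluster. Its inequality is $x(V_t)\ge\lceil s/p\rceil$. This holds for every cover of the private rows of $A_t$, and so it follows from $x(V_t)\ge\tau_t$. $\square$

With one piece, every row is private and Lemma 3 uses only contractions, so Theorem 5 reduces to Theorem 1.

The matrix $[M\,|\,I]$ is again a clique sum of circular matrices: each new column is attached through a piece $(1\ \ 1)$ that shares one entry of its row. For these matrices, with proper pieces, the description is as tight as possible.

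**Theorem 6.** *If $M$ is a clique sum of proper circular matrices, then $\sigma_{\mathcal G}\ge0$ defines a facet of $S(M)=Q^*([M\,|\,I])$ for every cluster $\mathcal G$ of admissible circuits. Every non-boolean facet is of this form.*

**Example 1.** Properness cannot be dropped from the second part of Theorem 5. Let $A$ have the six rows

$$\{1,2,3,4,5\},\ \{2,3,4\},\ \{3,4,5,6\},\ \{4,5,6,1\},\ \{5,6,1,2\},\ \{6,1,2,3\}.$$

Every column lies in four rows, so $2x(V)+z(U)\ge4$ is valid for $Q^*([A\,|\,I])$.

The column pairs $13,14,24,25,26,46$ are roots. So are the six single columns, completed by the penalty variables of the rows they miss, namely $23,34,45,56,26,12$. Each list is the edge set of a connected graph whose only cycle is odd. Hence the twelve roots are linearly independent and the inequality defines a facet. The only admissible family of $A$ that yields it has $(s,p)=(6,4)$.

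*Remark 1.* The first statement of Theorem 5 also holds if some pieces are balanced instead of circular. For such a piece, $[A_t\,|\,I]$ is balanced, so its boolean constraints describe $S(A_t)$ [10]. The proof of Theorem 4 then applies with $\mathcal K_t=\emptyset$.

## 5 Dominating set polytopes and polynomial separation

Let $N[G]$ be the closed neighborhood matrix of a graph $G$. The dominating set polytope of $G$ is $Q^*(N[G])\cap[0,1]^V$. An isolated node only imposes $x_v=1$, so we disregard such nodes.

A *circular interval graph* has points of a circle as nodes, two of them being adjacent when they lie in a common member of a given family of arcs.

**Corollary 1.** *If every block of $G$ is a circular interval graph, then $N[G]$ is a clique sum of proper circular matrices. The dominating set polytope of $G$ is described by $x\le\mathbf 1$, the boolean constraints, and the inequalities (4) of clusters of admissible circuits.*

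*Proof.* Order the blocks so that each meets the union of the earlier ones in at most one node. Attach each block to an earlier block containing that node, or to any earlier block if there is no such node. The matrices $N[B]$ of the blocks $B$ then satisfy Definition 1.

Unroll the circle of a block onto $\mathbb Z$. The lifted arcs containing $v$ together cover an interval of nodes that projects onto the closed neighborhood of $v$ in the block. Both ends of this interval are nondecreasing in $v$. Hence $N[B]$ is proper circular, and Theorem 5 applies. $\square$

For a *cactus*, whose blocks are edges and cycles, the description can be stated without digraphs. A *marking* of a cycle $C$ of length at least 4 is a pair $(F_C,g_C)$ of one of two kinds:

(i) $F_C\subseteq C$ has odd size and dominates $C$, and
$$g_C(x)=x\bigl(\{v\in C:|N[v]\cap F_C|\ge2\}\bigr)-\frac{|F_C|-1}{2};$$

(ii) $F_C=C$, where $|C|=3\beta+r$ with $r\in\{1,2\}$, and
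$$g_C(x)=(3-r)\bigl(x(C)-\beta\bigr).$$

**Theorem 7.** *The dominating set polytope of a cactus is described by $0\le x\le\mathbf 1$, the constraints $x(N[v])\ge1$, and*

$$\sum_{v\in\bigcup_{C\in\mathcal C}F_C}\bigl(x(N[v])-1\bigr)\ \ge\ \sum_{C\in\mathcal C}g_C(x).$$

*Here $\mathcal C$ is any nonempty set of cycles of length at least 4, each with one marking, such that the intersection graph of the sets $F_C$ is connected.*

*Proof.* Markings are admissible families with $p=2$ and $p=3$, respectively, and $g_C$ is the function in (3). So the inequalities are valid.

By Corollary 1, it remains to show that every admissible circuit is a marking. Edges and triangles have only full rows, and hence no admissible circuits. A longer cycle gives $C_n^3$, where Lemma 2 forces $p\le3$. If $p=2$, the family is of kind (i). If $p=3$, every row of $F$ is contained in $L(\Gamma)$. These rows cover all columns, so $s=n$ and the family is of kind (ii). $\square$

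For example, take $q$ cycles of length 4 through a common node, all marked as in (ii). The resulting inequality is $x(V)\ge q+1$.

### 5.1 A separation routine

Clusters need not be enumerated. A violated one is found by visiting the pieces from the leaves of $T$ inwards.

**Theorem 8.** *Let $M$ be given as a clique sum of circular matrices, where $A_t$ has $m_t$ rows and $n_t$ columns. With $O\bigl(\sum_t n_t(n_t+m_t)\bigr)$ arithmetic operations, one can decide whether a rational point lies in $S(M)$, or in $Q^*(M)$, and otherwise find a violated boolean or cluster inequality.*

## 6 Appendix: Deferred proofs

### Proof of Lemma 1

*Part 1.* Let $w(\Gamma)<0$ and put $\rho=s-\gamma p$. Adding the boolean constraints of $F$ gives $p\,x(V)+x(W)+z(F)\ge s$. Hence

$$\max\{0,\ \rho-(1-\mu)p\}\le x(W)+z(F)<\mu\rho.$$

Thus $\rho>0$ and $(1-\mu)\rho<(1-\mu)p$, so $0<\rho<p$. Therefore $\Gamma$ is admissible, with $\beta=\gamma$ and $r=\rho$. The slack of (2) is $x(W)+z(F)-\mu r=w(\Gamma)$.

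*Part 2.* For $y\in\mathbb R_+^V$, define $\hat y:\mathbb Z\to\mathbb R$ by $\hat y(0)=0$ and $\hat y(j)-\hat y(j-1)=y_{j\bmod n}$. We first show that

$$y(V)\in\mathbb Z\quad\Longrightarrow\quad\bigl(y,\ ((1-y(R_i))^+)_{i\in U}\bigr)\in S(A). \tag{5}$$

We use systematic rounding. For $\theta$ uniform in $[0,1)$, put

$$\xi_j=\lfloor\hat y(j)+\theta\rfloor-\lfloor\hat y(j-1)+\theta\rfloor.$$

This is periodic in $j$ because $y(V)$ is an integer, and $\mathbb E\xi=y$. Moreover, $\xi(R_i)$ is always $\lfloor y(R_i)\rfloor$ or $\lceil y(R_i)\rceil$. Hence $\mathbb E(1-\xi(R_i))^+=(1-y(R_i))^+$, which proves (5).

If $\mu=1$, apply (5) to $x$. Assume from now on that $\mu<1$. It suffices to find $y$ with $0\le y\le x$ and $y(V)=\mu\gamma$ such that, for all $i$,

$$y(R_i)\ge\mu-z_i, \tag{6}$$

$$(x-y)(R_i)\ge1-\mu-z_i. \tag{7}$$

Indeed, $y/\mu$ and $(x-y)/(1-\mu)$ then have coordinate sums $\gamma$ and $\gamma+1$. Apply (5) to both and combine them with weights $\mu$ and $1-\mu$. This gives a point $(x,z^*)\in S(A)$ with

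$$z_i^*=\bigl(\mu-y(R_i)\bigr)^++\bigl(1-\mu-(x-y)(R_i)\bigr)^+.$$

By (6), (7) and $x(R_i)+z_i\ge1$, we have $z^*\le z$. So $(x,z)\in S(A)$.

To find $y$, add to $D(A)$ a *reverse arc* $(b_i,a_i)$ for each row, with length $a_i-b_i$ and cost $x(R_i)+z_i-1+\mu$. The inequalities on $y$ say that $\hat y(u)-\hat y(u')$ is at most the cost of each lifted arc $(u,u')$. Write $\hat y(u)=\pi(u)+\mu\gamma u/n$ with $\pi$ periodic. We obtain a system of difference constraints on $\pi$, which is feasible exactly when no closed walk has negative weight.

Suppose a negative closed walk exists, and choose one with the fewest row and reverse arcs in total. It contains a reverse arc, since otherwise it would decompose into circuits of $D(A)$.

It also contains a row arc, because the system without (6) is feasible. To see this, take $y=\kappa x$ with $\kappa=\mu\gamma/x(V)\le\mu$. Then $(x-y)(R_i)\ge(1-\mu)(1-z_i)\ge1-\mu-z_i$.

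So some lifted subwalk consists of a row arc $(a,b)$ of a row $i$, then short arcs from $b$ to $b'$, then a reverse arc $(b',a')$ of a row $i'$. A walk of short arcs from $u$ to $u'$ costs at least $(\hat x(u)-\hat x(u'))^+$, with equality for the monotone walk. Our subwalk therefore costs at least

$$\max\{\hat x(b),\hat x(b')\}-\hat x(a')+z_i+z_{i'}-1.$$

This is at least $0$ by the constraint of row $i'$, and at least $\hat x(a)-\hat x(a')$ by the constraint of row $i$. Replacing the subwalk by the monotone walk from $a$ to $a'$ keeps its length and does not increase its cost. This contradicts the choice of the walk. $\square$

### Proof of Theorem 3

By Lemma 1 there is a negative circuit, and all negative circuits are admissible and violated. Choose one, $\Gamma$, with the fewest row arcs.

Suppose that (b) fails for a row of $H$ with lift $(a,b]$. This row is not full. Choose $h$ with $e_h\le a<e_{h+1}$. Then $b<e_{h+p}\le v_h$ and $u_{h-1}<a$. Properness gives

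$$e_h\le a\le u_h,\qquad v_{h-1}\le b<e_{h+p}.$$

In particular, $a\in B_h$. Let $P$ be the subpath of $\Gamma$ from $a$ through the arc $(u_h,v_h)$ to $u_{h+p}$. It costs at least $-\mu$, whereas the row arc $(a,b)$ costs exactly $-\mu$.

**Claim.** $b\notin B_{h+p-1}$.

Suppose otherwise, and let $P'$ be the subpath of that segment from $v_{h-1}$ to $b$. Since $2\le p<s$, the indices $h$, $h+p-1$ and $h+p$ are distinct modulo $s$. So $P$ and $P'$ are node-disjoint in $\Gamma$.

Removing them leaves a path from $b$ to $a$ and a path from $u_{h+p}$ to $v_{h-1}$. Close the first with the row arc $(a,b)$. Close the second with the increasing walk from $v_{h-1}$ to $u_{h+p}$, which costs nothing.

Together, these closed walks have the same length as $\Gamma$, no greater cost, and $s$ row arcs. Each contains a row arc. One of them is negative, and so contains a negative circuit with fewer than $s$ row arcs. This contradiction proves the claim.

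Thus $b$ lies strictly between $B_{h+p-1}$ and $B_{h+p}$. Replace $P$ by the arc $(a,b)$ followed by the increasing walk from $b$ to $u_{h+p}$. We call this a *step at $h$*. The segments remain disjoint and in the same order, so the result is a negative circuit with the same $s$ and $p$.

The step lowers $e_g$ for $g\equiv h+p\pmod s$ and leaves the other $e_g$ unchanged. For $e_h$ itself, note that an increasing segment keeps its first node, while for a decreasing one $a=u_h=e_h$.

Repeat as long as (b) fails. If the process does not stop, the relations $e_0<e_1<\dots<e_s=e_0+n$ force a step at every residue modulo $s$. After a step at $h$, the row leaving $B_h$ belongs to $H$ and the segment $B_{h+p}$ is increasing. Later steps preserve both properties. So we eventually reach a circuit satisfying (a). $\square$

### Proof of Theorem 4

Regard each row $i$ as a *trivial cluster*, with no families and with $F(\mathcal G)=\{i\}$. Its inequality is the boolean constraint of row $i$.

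Put $\bar x_j=\min\{x_j,1\}$. A point $(x,z)\ge0$ lies in $S(M)$ exactly when there is a random set $X\subseteq V$ with

$$\Pr(j\in X)=\bar x_j\quad(j\in V),\qquad \Pr(X\cap R_i=\emptyset)\le z_i\quad(i\in U). \tag{8}$$

For necessity, take the supports in a convex combination of integer points and enlarge them to reach the required marginals. Sufficiency holds because $S(M)$ is convex and closed upwards.

We use induction on the number of pieces. For one piece, Part 1 follows from (2), since every column lies in at least $p-1\ge1$ rows of an admissible family. Part 2 is the hypothesis.

Otherwise, let $M''$ be a leaf piece and $M'$ the clique sum of the other pieces. They share at most one row $i$ and at most one column $v$. If no column is shared, put $x_v=0$. If a row is shared, let $R'$ and $R''$ be its supports in $M'$ and $M''$, so that $x(R_i)=x(R')+x(R'')-x_v$.

A cluster of $M$ that avoids $i$ is a cluster of $M'$ or of $M''$, with the same inequality. The clusters $\mathcal G$ that use $i$ are exactly the unions of a cluster $\mathcal G'$ of $M'$ and a cluster $\mathcal G''$ of $M''$, both using $i$ and possibly trivial. This is because the two sides can meet only in $i$, and families containing $i$ are pairwise adjacent.

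Give row $i$ the penalty $\zeta'$ in $M'$ and $\zeta''$ in $M''$, leaving all other coordinates unchanged. Then

$$\sigma_{\mathcal G}=\sigma_{\mathcal G'}+\sigma_{\mathcal G''}+\bigl(1-x_v+z_i-\zeta'-\zeta''\bigr). \tag{9}$$

*Part 1.* If $v$ exists, then $x_v$ has coefficient at least 1 in both $\sigma_{\mathcal G'}$ and $\sigma_{\mathcal G''}$. So (9) gives the statement on coefficients. It therefore suffices to check validity at integer points with $x\in\{0,1\}^V$. Take $\zeta'=[x(R')=0]$ and $\zeta''=[x(R'')=0]$. All three terms on the right of (9) are then nonnegative.

*Part 2.* Let $(x,z)$ satisfy the listed inequalities of $M$. Suppose first that a row $i$ is shared, and note that $i\notin H$.

Let $\zeta'\ge0$ be the least penalty for which all listed inequalities of $M'$ hold. It exists because those avoiding $i$ already hold. By induction, there is a random set $X'$ satisfying (8) for $M'$. By minimality and Part 1, the event $E'=\{X'\cap R'=\emptyset\}$ has probability exactly $\zeta'$. In particular, $\zeta'\le1-\bar x_v$. Define $\zeta''$, $X''$ and $E''$ in the same way.

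We claim that

$$\zeta'+\zeta''\le1-\bar x_v+z_i. \tag{10}$$

This is clear if $\zeta'=0$ or $\zeta''=0$. Otherwise $\bar x_v=x_v<1$, and each side has a tight listed cluster, possibly trivial, that uses $i$. Their union is listed for $M$, so (9) gives (10).

Realize $X'$ and $X''$ as functions of one uniform point of $[0,1)$. We may arrange that both contain $v$ exactly on $[0,\bar x_v)$, that $E'=[\bar x_v,\bar x_v+\zeta')$, and that $E''=[1-\zeta'',1)$. By (10), $\Pr(E'\cap E'')\le z_i$. Hence $X'\cup X''$ satisfies (8) for $M$.

If no row is shared, apply induction to both sides and couple the two random sets so that they agree on $v$. $\square$

### Proof of Theorem 6

The last statement follows from Theorems 2 and 4. We prove the first by induction on the number of pieces, including trivial clusters.

Let $f$ be an affine function that vanishes on all roots. We must show that it is a multiple of $\sigma_{\mathcal G}$. A variable with coefficient 0 in $\sigma_{\mathcal G}$ can be increased freely, so it does not occur in $f$. We discard these variables and the rows outside $F(\mathcal G)$. All remaining coefficients are positive, so every root is a minimal $0,1$ solution.

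*One piece.* A trivial cluster has all unit vectors as roots. Now let $\Gamma$ be an admissible circuit, put $L=L(\Gamma)$, and number its rows cyclically as in Lemma 2. Each column lies in consecutive rows, and any $p$ consecutive rows are the rows of one column of $L$.

By Sassano's result, the covers of size $\beta+1$ within $L$ affinely span the hyperplane $x(L)=\beta+1$ of $\mathbb R^L$. After subtracting a multiple of $\sigma_{\mathcal G}$, we may thus assume that $f$ has no constant term and no terms on $L$.

Choose $\beta$ columns of $L$ that cover $\beta p$ consecutive rows, and set $z=1$ on the other $r$ rows. This is a root. Replacing the last column by its successor in $L$ gives another root, in which some $z_h$ is exchanged for $z_{h-p}$. By rotation, $z_h$ and $z_{h-p}$ have the same coefficient in $f$ for every $h$. Since $\gcd(s,p)=1$, all these coefficients are equal. As $r$ of them sum to zero, they vanish.

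Finally, let $j\notin L$. If $j$ lies in $p-1$ or $p$ rows, then $\beta$ columns of $L$ complete it to a cover. If it lies in $p+1$ rows, add $\beta-1$ columns of $L$ and $r-1$ penalty variables. In both cases we obtain a root, so $x_j$ does not occur in $f$. Thus $f=0$.

*Several pieces.* Use the notation of (9). If $\mathcal G$ avoids $i$, induction applies directly. Otherwise, both $\mathcal G'$ and $\mathcal G''$ define facets. Classify the roots of each by the value of $(x_v,\zeta)$, where $\zeta$ is its penalty for row $i$:

$$\mathrm A:(1,0),\qquad \mathrm B:(0,0),\qquad \mathrm C:(0,1).$$

Type A and the variable $x_v$ are omitted if no column is shared. Every type occurs on each side. Otherwise that facet would lie in $x_v=0$, $x_v+\zeta=1$ or $\zeta=0$, although its inequality has at least three nonzero coefficients.

By (9), any pair of types AA, BC or CB gives a root of $\mathcal G$ with $z_i=0$. Any pair of type CC gives one with $z_i=1$.

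Let $f'$ be the linear part of $f$ in the variables of $M'$ other than $x_v$ and $z_i$. It is constant on each type, so on the roots of $\mathcal G'$ it agrees with an affine function of $(x_v,\zeta')$. Hence $f'$ is $\lambda'$ times the corresponding part of $\sigma_{\mathcal G'}$, for some $\lambda'$. Define $\lambda''$ likewise.

Comparing BC with CB gives $\lambda'=\lambda''$. So $f-\lambda'\sigma_{\mathcal G}$ is an affine function of $(x_v,z_i)$. It vanishes at $(1,0)$, $(0,0)$ and $(0,1)$, and is therefore zero. $\square$

### Proof of Theorem 8

First check $(x,z)\ge0$. For one piece, check the row constraints and search for a negative circuit with the Bellman–Ford algorithm. By Lemma 1 this solves the problem.

For several pieces, use the notation of the proof of Theorem 4. Apply the one-piece test to $M''$ without the shared row. Any violated inequality found is also one of $M$. If none is found and no row is shared, continue with $M'$.

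If a row $i$ is shared, give it the penalty $\zeta_0=(1-x(R''))^+$ in $M''$. No circuit avoiding $i$ is negative, so one shortest path computation yields the minimum weight $\omega$ of a circuit through its arc. By Lemma 1, $\zeta''=\zeta_0+(-\omega)^+$. When $\zeta''>0$, we also obtain a tight cluster $\mathcal G''$ using $i$: this circuit if $\omega<0$, and the trivial cluster otherwise.

If $\zeta''=0$, continue with $M'$ without row $i$. If $\zeta''>0$, then $\zeta''\le1-x_v$, and we continue with $M'$ and the penalty $\zeta'=z_i+1-x_v-\zeta''\ge0$.

In both cases, if the reduced point is feasible, the coupling above shows $(x,z)\in S(M)$. If it is not, the violated cluster returned either avoids $i$ or, by (9), combines with $\mathcal G''$ into a violated cluster of $M$.

Each piece needs at most two runs of the Bellman–Ford algorithm on a digraph with $n_t$ nodes and at most $m_t+2n_t$ arcs, which gives the bound. Taking $z=0$ separates over $Q^*(M)$. $\square$
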